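# Curved limit marginals for finitely generated imprecise Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The credal set for the state of a regular imprecise Markov chain converges to a unique invariant one. When all local models are polytopes, one might hope that this limit is simple too. We show how far this fails by studying its marginals. Take any semialgebraic credal set of strictly positive mass functions that either lives on three outcomes, or has a smooth boundary with positive curvature. We construct a finite regular chain whose limit has *exactly* this set as a marginal, and in which each local model is either precise or vacuous on a subset. Euclidean balls of every dimension occur in this way, which yields lower bounds for methods that propagate extreme points. We also find limits to this universality: on five or more outcomes some semialgebraic credal sets do not occur, and on three or more outcomes a generic smooth, positively curved one does not.

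## 1 Setting the scene

In an imprecise Markov chain, each transition mass function is only required to lie in a given credal set. De Cooman, Hermans and Quaeghebeur (2008) showed that such a chain can be analysed by backwards recursion, and that under a regularity condition the credal set for its state converges. Their examples use contamination models, belief functions and probability intervals, all of which are polytopes. Can their convergence theorem be strengthened for such models, so that it also says the limit has a simple shape?

Limits of this kind were studied earlier by Hartfiel (1998) and Škulj (2007). Later work has determined when, and how fast, convergence takes place (De Cooman et al., 2009; Hermans and De Cooman, 2012; Škulj and Hable, 2013; De Bock et al., 2025). We know of no earlier result on which curved sets can be obtained from polytopes in this way.

The closest results come from other fields. Products of finitely many stochastic matrices generate polynomial curves by subdivision (Micchelli and Prautzsch, 1989), whereas compact algebraic surfaces contain no non-trivial self-affine set (Feng and Käenmäki, 2018). Repeated folding approximates the disc (Ben-Tal and Nemirovski, 2001) and the parabola (Yarotsky, 2017) exponentially fast. Scheiderer (2021, 2025), continuing work of Helton and Nie (2009), found second-order cone representations for the two classes of convex sets that we treat. Together with the folding of the disc, these give lifted polyhedral approximations of logarithmic size. But such approximations use arbitrary linear constraints, with coefficients that change from stage to stage. A stationary chain can only iterate one fixed map, made of maxima and averages.

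The remainder of this section fixes the notation. Section 2 describes our contributions, Section 3 contains the construction, and Section 4 the obstructions. Examples and lower bounds follow in Section 5.

### 1.1 Imprecise Markov chains

For a finite set $\mathscr X$, let $\Sigma_{\mathscr X}$ be the simplex of mass functions on it, and $E_p$ the expectation associated with $p\in\Sigma_{\mathscr X}$. A *credal set* $\mathscr K$ is a non-empty closed convex subset of the simplex. It is determined by its upper expectation $\overline E_{\mathscr K}(g):=\max_{p\in\mathscr K}E_p(g)$. Interiors and boundaries are taken in the affine hull of the simplex.

A *chain* assigns to each state $x\in\mathscr X$ a local credal set $\mathscr Q(\cdot|x)\subseteq\Sigma_{\mathscr X}$, the same at all times. Its upper and lower transition operators are
$$\overline Tg(x):=\max_{q\in\mathscr Q(\cdot|x)}E_q(g),\qquad \underline Tg:=-\overline T(-g).$$
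Both are monotone and positively homogeneous, and commute with adding constants. The chain is *finitely generated* if all $\mathscr Q(\cdot|x)$ are polytopes. It is *regular* if, for some $n$, $\min\overline T^nI_{\{x\}}>0$ for all $x$.

Draw an arc from $x$ to $x'$ if $q(x')>0$ for some $q\in\mathscr Q(\cdot|x)$. A path of length $n$ from $x$ to $x'$ makes $\overline T^nI_{\{x'\}}(x)$ positive. So the chain is regular if this graph is strongly connected and has a loop. In a regular chain, every state has an incoming arc.

### 1.2 The Perron–Frobenius Theorem for imprecise Markov chains

An initial upper expectation $\overline E_1$ leads to the upper expectation $\overline E_n=\overline E_1\circ\overline T^{n-1}$ at time $n$, with credal set $\mathscr M_n$.

**Theorem 1** (De Cooman et al., 2008, Theorem 7). *A regular chain has a unique upper expectation $\overline E_\infty$ with $\overline E_\infty\circ\overline T=\overline E_\infty$, and $\overline E_n(g)\to\overline E_\infty(g)$ for all $\overline E_1$ and $g$.*

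We write $\mathscr M_\infty$ for the credal set of $\overline E_\infty$, and $\underline E_\infty$ for its lower expectation. Let $\operatorname{osc}g:=\max g-\min g$. Theorem 1 with degenerate initial models shows that $\operatorname{osc}\overline T^ng$ decreases to zero. By Dini's theorem this is uniform for $0\le g\le1$. Hence there is a *halving time* $N$, meaning that $\operatorname{osc}\overline T^Ng\le\frac12\operatorname{osc}g$ for all $g$. This gives the familiar bound
$$|\overline T^ng(x)-\overline E_\infty(g)|\le\operatorname{osc}\overline T^ng\le2^{-\lfloor n/N\rfloor}\operatorname{osc}g.\tag{1}$$

## 2 Towards curved limits

Often only some feature of the state is of interest, with values in a finite set $\mathscr Y$ of outcomes.

**Definition 2** (Limit marginal). *A credal set $\mathscr K\subseteq\Sigma_{\mathscr Y}$ is a* limit marginal *if there are a regular, finitely generated chain on some finite set $\mathscr X$ and a map $\pi\colon\mathscr X\to\mathscr Y$ such that $\overline E_{\mathscr K}(h)=\overline E_\infty(h\circ\pi)$ for all $h\colon\mathscr Y\to\mathbb R$.*

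Call a chain *elementary* if each local credal set is a singleton or is *vacuous* on a subset, i.e., consists of all mass functions supported by that subset. Such local models are both probability intervals and belief functions.

A credal set is *positive* if all its members are strictly positive. It is *semialgebraic* if it is defined by a finite Boolean combination of real polynomial inequalities. For $|\mathscr Y|\ge3$, it is *positively curved* if it has non-empty interior and its boundary is a $C^\infty$ hypersurface whose principal curvatures are all strictly positive.

Our first contribution is that a positive semialgebraic credal set is a limit marginal of an elementary chain whenever it is positively curved or $|\mathscr Y|=3$. The main difficulty is that the rows of a transition matrix are chosen separately. A subdivision scheme needs all rows to make the same choice, and inconsistent choices generally enlarge the limit. We show that, under a growth condition, a *finite* delay between making a choice and carrying it out removes this enlargement *exactly*.

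Our second contribution consists of three obstructions. They show that the curvature assumption cannot be dropped when $|\mathscr Y|\ge5$, that semialgebraicity cannot be dropped, and that a positively curved limit marginal forces every state to have lower limit probability zero. The last fact separates two convergence conditions. Škulj (2007) assumes that the *lower* transition operator is regular, which rules out all positively curved limit marginals. They become possible under the weaker condition of Theorem 1.

## 3 Realisation of curved credal sets

**Theorem 3** (Realisation Theorem). *Let $\mathscr K\subseteq\Sigma_{\mathscr Y}$ be a positive semialgebraic credal set. Suppose that (a) $\mathscr K$ is positively curved, or (b) $|\mathscr Y|=3$. Then $\mathscr K$ is a limit marginal of an elementary chain.*

We first build chains that follow a polynomial patch. We then show how to glue chains together, and how to fit polynomial patches to the boundary of $\mathscr K$. Throughout this section, $|\cdot|$ is the maximum norm.

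### 3.1 Delay chains

Fix a dimension $k$, a degree $r$ and a delay $L$, all positive integers. Let $D:=\{0,1\}^k$ be the set of *digits*. A word $w=(d_1,\dots,d_n)\in D^n$ determines a map and a dyadic cube:
$$\Phi_w(z):=\sum_{i=1}^n2^{-i}d_i+2^{-n}z,\qquad Q_w:=\Phi_w([0,1]^k).$$
For $n\ge L$, the *colour* $c(w)\in D^L$ consists of the last $L$ digits of $w$. Distinct words in $D^n$ with the same colour have cubes at distance at least $(2^L-1)2^{-n}$.

We use de Casteljau's subdivision in the blossom form of Ramshaw (1989). The *blossom* of a polynomial $s$ on $\mathbb R^k$ of degree at most $r$ is the unique symmetric map $\tilde s\colon(\mathbb R^k)^r\to\mathbb R$ that is affine in each argument and satisfies $\tilde s(z,\dots,z)=s(z)$. The *control values* of $s$ on $Q_w$ are
$$\beta^s_w(\xi):=\tilde s(\Phi_w(\xi_1),\dots,\Phi_w(\xi_r)),\qquad\xi\in D^r.$$
Let $R_d$ be the precise transition operator on $D^r$ that overwrites each component of $\xi$ by $d$ with probability $\frac12$, independently. Since $\Phi_{wd}(\xi_i)=\frac12\Phi_w(d)+\frac12\Phi_w(\xi_i)$, we have
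$$\beta^s_{wd}=R_d\beta^s_w.\tag{2}$$
There is also a constant $C_0=C_0(k,r)$ such that, whenever $w$ extends $w'$ by $j$ digits,
$$|\beta^s_w(\xi)-s(z)|\le C_02^{-j}\max_{Q_{w'}}|s|\qquad\text{for all }z\in Q_w,\ \xi\in D^r.\tag{3}$$
Indeed, the Lipschitz constant of $\tilde s$ on $([0,1]^k)^r$ is a seminorm on a finite-dimensional space of polynomials, so it is at most $C_0\max_{[0,1]^k}|s|$. This gives (3) for the empty word $w'$. The general case follows by considering $s\circ\Phi_{w'}$.

The *delay chain* has states $(c,\xi)\in D^L\times D^r$, made of a queue $c$ and a memory $\xi$. At each step an arbitrary digit enters the queue, and the digit that leaves it acts on the memory:
$$\overline Tg(c,\xi):=\max_{d\in D}\,\bigl[R_{c_L}\,g\bigl((d,c_1,\dots,c_{L-1}),\cdot\bigr)\bigr](\xi).$$
This chain is finitely generated. It is also regular, because any state $(c,\xi)$ can be reached from any state in $L+r$ steps: insert the digits $\xi_1,\dots,\xi_r,c_L,\dots,c_1$, and let $\xi_i$ overwrite only the $i$th component when it leaves the queue.

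Put $g^s(c,\xi):=\beta^s_c(\xi)$. For $A\ge1$, we call $s$ an *$A$-well* if
$$\omega(|z-z^*|)\le s(z)\le A\,\omega(|z-z^*|)\qquad\text{for all }z\in[0,1]^k,$$
for some $z^*\in\mathbb R^k$ and some non-zero polynomial $\omega$ of degree at most $A$, with non-negative coefficients and $\omega(0)=0$. Note that $\lambda\omega(\rho)\le\omega(\lambda\rho)\le\lambda^A\omega(\rho)$ for $\lambda\ge1$ and $\rho\ge0$.

**Lemma 4** (Delay Lemma). *Consider polynomials $s$ on $\mathbb R^k$ of degree at most $r$.*

1. *For every $L$ and $s$, we have $\underline E_\infty(g^s)\le\min_{[0,1]^k}s$.*
2. *If $L$ is large enough in terms of $k$, $r$ and $A$, then $\underline E_\infty(g^s)\ge0$ for every $A$-well $s$.*

*Proof.* We drop the superscript from $\beta^s_w$. By (2) and induction, $\underline T^{n-L}g^s(c(w),\cdot)\le\beta_w$ for all $w\in D^n$ with $n\ge L$. Letting $Q_w$ shrink to a minimiser of $s$ and using (3) proves the first statement.

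For the second, choose a positive integer $j$ with $C_02^{-j}A2^A\le\frac13$. Let $L$ satisfy $2^L-1\ge6A2^j$, so that $L\ge j$. For $n\ge L$ put
$$\ell_n:=2^{j-n},\qquad\theta_n:=2A\,\omega(\ell_n),$$
and note that $0<\theta_{n+1}\le\theta_n/2$.

For $w\in D^n$, let $z_w$ be a point of $Q_w$ nearest to $z^*$, and let $\rho_w:=|z_w-z^*|$. Deleting the last $j$ digits of $w$ gives a cube of side $\ell_n$ that contains $z_w$. On that cube, $0\le s\le A\omega(\rho_w+\ell_n)\le A2^A\omega(\max\{\rho_w,\ell_n\})$. So (3) yields
$$|\beta_w-s(z_w)|\le\tfrac13\,\omega(\max\{\rho_w,\ell_n\}).$$
If $\rho_w<\ell_n$, this gives $\max\beta_w\le\theta_n$. If $\rho_w\ge\ell_n$, it gives $\frac23s(z_w)\le\beta_w\le\frac43s(z_w)$. Two facts follow.

* **(F1)** If $\min\beta_w<\theta_n/2$, then $\max\beta_w\le\theta_n$.
* **(F2)** At most one word $w\in D^n$ of each colour has $\min\beta_w<\theta_n$.

To see (F2), observe that $\rho_w\ge3A\ell_n$ implies $\min\beta_w\ge\frac23\omega(3A\ell_n)\ge\theta_n$, and that distinct cubes of the same colour are at least $6A\ell_n$ apart.

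Now define
$$U_n(c,\xi):=\min\Bigl\{\theta_n,\ \min_{w\in D^n:\,c(w)=c}\beta_w(\xi)\Bigr\}.$$
By (F1) and (F2), each colour $c'$ satisfies one of two alternatives: either $U_n(c',\cdot)\ge\theta_n/2\ge\theta_{n+1}$, or $U_n(c',\cdot)=\beta_w$ for a single word $w\in D^n$ of colour $c'$.

Take any colour $c$ and digit $d$, and apply this to $c'=(d,c_1,\dots,c_{L-1})$. In the first case, $R_{c_L}U_n(c',\cdot)\ge\theta_{n+1}$. In the second, $R_{c_L}U_n(c',\cdot)=\beta_{wc_L}$ by (2), and the word $wc_L$ has colour $c$. In both cases the result is at least $U_{n+1}(c,\cdot)$. Hence $\underline TU_n\ge U_{n+1}$.

Since $g^s\ge U_L$, we find with (3) that
$$\underline T^{n-L}g^s\ge U_n\ge-C_02^{-n}\max_{[0,1]^k}s.$$
Now let $n\to\infty$. ∎

### 3.2 Gluing chains together

A *hidden chain* is a regular, finitely generated chain together with a mass function $b_x\in\Sigma_{\mathscr Y}$ for each state $x$. Put $Bh(x):=E_{b_x}(h)$. The *output* of the hidden chain is the credal set $\{\sum_xm(x)b_x: m\in\mathscr M_\infty\}$, whose upper expectation is $h\mapsto\overline E_\infty(Bh)$.

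The hidden chain is *$\eta$-narrow* if all $b_x$ are strictly positive and $\operatorname{osc}Bh\le\eta\operatorname{osc}h$ for all $h$. Any single strictly positive mass function is the output of a $0$-narrow hidden chain with one state.

To take a convex hull of outputs within one regular chain, we must allow switching between hidden chains. We make switching so slow that nothing is gained by it in the limit.

**Lemma 5** (Gluing Lemma). *Let $\mathscr K$ be a credal set, $o$ a strictly positive mass function and $\eta\ge0$, such that*
$$\overline E_{\mathscr K}(h)\ge E_o(h)+2\eta\operatorname{osc}h\qquad\text{for all }h.\tag{4}$$
*If $\mathscr K$ is the convex hull of the outputs of finitely many $\eta$-narrow hidden chains, then it is a limit marginal of an elementary chain.*

*Proof.* Let $\mathscr X$ be the disjoint union of the state sets $\mathscr X_i$, and let $\overline S$ act on each $\mathscr X_i$ as the given upper transition operator. Take a common halving time $N$, and put $\lambda:=2^{-1/(2N)}$ and $\sigma:=(1+\lambda)/2$. Let $\mathscr A$ be the finite set of pairs $(x,q)$ with $q$ an extreme point of $\mathscr Q(\cdot|x)$.

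The new chain has state set $(\mathscr X\sqcup\mathscr A\sqcup\{\circ,\star\})\times\mathscr Y$, and $\pi$ is the projection on $\mathscr Y$. Its local models are:

* at $(x,y)$, vacuous on the set formed by $(\circ,y)$ and all $((x,q),y)$ with $(x,q)\in\mathscr A$;
* at $((x,q),y)$, precise, with mass $q(x')b_{x'}(y')$ on $(x',y')$;
* at $(\circ,y)$, precise, with mass $\sigma o(y')$ on $(\circ,y')$ and $(1-\sigma)o(y')$ on $(\star,y')$;
* at $(\star,y)$, vacuous on $\mathscr A\times\{y\}$.

Every state leads to each $(\circ,y)$, which carries a loop. From there every state can be reached, because each $x\in\mathscr X$ has an incoming arc and $o$ and the $b_x$ are strictly positive. So the chain is regular. Call its upper transition operator $\overline T$.

Fix $h$, put $W_n:=\overline T^n(h\circ\pi)$, and define
$$a_n(x):=E_{b_x}(W_n(x,\cdot)),\qquad u_n:=E_o(W_n(\circ,\cdot)),\qquad v_n:=E_o(W_n(\star,\cdot)).$$
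For $n\ge1$, the value of $W_n$ in a state of the second or third kind does not depend on $y$. We therefore have $a_0=a_1=Bh$, $u_0=v_0=v_1=E_o(h)$, and
$$u_{n+1}=\sigma u_n+(1-\sigma)v_n,\qquad a_{n+2}=\max\{\overline Sa_n,u_{n+1}\},\qquad v_{n+2}=\max_{x}\overline Sa_n(x).$$

Let $f_i$ be the upper expectation of $h$ for the $i$th output, so that $f:=\max_if_i=\overline E_{\mathscr K}(h)$. Put
$$V_n(x):=\overline S^{\lfloor n/2\rfloor}Bh(x)+f-f_i\quad\text{for }x\in\mathscr X_i,\qquad\varepsilon_n:=2\eta\lambda^n\operatorname{osc}h.$$
Then $\overline SV_n=V_{n+2}$, and $|V_n-f|\le\varepsilon_n$ by (1). We claim that
$$a_n\le V_n,\qquad u_n\le f-\varepsilon_n,\qquad v_n\le f+\varepsilon_n.$$
The initial values satisfy these bounds, by (4) and because $f\ge f_i$. Given the bounds for $n$, we get
$$u_{n+1}\le f-(2\sigma-1)\varepsilon_n=f-\varepsilon_{n+1}\le V_{n+2},\qquad \overline Sa_n\le V_{n+2}\le f+\varepsilon_{n+2}.$$
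This yields the bounds for $u_{n+1}$, $a_{n+2}$ and $v_{n+2}$, and the claim follows by induction.

On the other hand, $a_{2n}\ge\overline S^nBh$, which tends to $f_i$ on $\mathscr X_i$. By Theorem 1, every $a_n(x)$ tends to $\overline E_\infty(h\circ\pi)$. This limit is therefore at most $f$ and at least every $f_i$, so it equals $f$. ∎

### 3.3 Polynomial models for algebraic functions

The boundary of $\mathscr K$ need not contain any polynomial curve, as the circle shows. We get around this by adding parameters.

A *Nash function* is a $C^\infty$ semialgebraic function. We need two standard facts (Bochnak et al., 1998, Chapter 8).

* *Artin–Mazur description.* Let $\varphi$ be Nash near $0\in\mathbb R^{k_1}$. Then there are $l\ge1$, a polynomial map $F\colon\mathbb R^{k_1}\times\mathbb R^l\to\mathbb R^l$ and a smooth map $\alpha$ defined near $0$, such that $F(t,\alpha(t))=0$, $\alpha_1=\varphi$, and the Jacobian $\partial_aF(t,a)$ is invertible at $(0,\alpha(0))$.
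* *Puiseux expansion.* Let $\gamma$ be continuous and semialgebraic on $[0,\delta)$. Then for some integer $\kappa\ge1$, $\gamma(t^\kappa)$ agrees for small $t\ge0$ with a function that is Nash near $0$.

We write $f\asymp g$ when $C^{-1}g\le f\le Cg$ for some constant $C\ge1$. The next lemma uses the idea behind the exact augmented Lagrangians of Di Pillo and Grippo (1979).

**Lemma 6** (Polynomial model). *Let $\varphi$ be Nash near $0\in\mathbb R^{k_1}$. There are polynomials $\Lambda$ and $\Delta$ on some $\mathbb R^{k_1}\times\mathbb R^{k_2}$, and a smooth map $\psi$ with $\psi(0)=0$, such that near the origin*
$$|\Lambda(t,u)-\varphi(t)|\le\Delta(t,u)\asymp|u-\psi(t)|^2.$$

*Proof.* With $F$ and $\alpha$ as above, write $u=(a,\mu)\in\mathbb R^{2l}$ and put $\Lambda(t,u):=a_1+\mu^\top F(t,a)$. Let $J(t):=\partial_aF(t,\alpha(t))$ and $\psi(t):=(\alpha(t),-J(t)^{-\top}e_1)$, where $e_1$ is the first unit vector.

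At $u=\psi(t)$ we have $\Lambda=\varphi(t)$ and $\nabla_u\Lambda=0$. The Hessian in $u$ there has the form $\left(\begin{smallmatrix}*&J^\top\\J&0\end{smallmatrix}\right)$, and is therefore invertible. Taylor's theorem gives, near $(0,\psi(0))$,
$$\Lambda-\varphi=O(|u-\psi(t)|^2),\qquad\|\nabla_u\Lambda\|_2^2\asymp|u-\psi(t)|^2.$$
Take for $\Delta$ a large multiple of $\|\nabla_u\Lambda\|_2^2$, and translate $u$ so that $\psi(0)=0$. ∎

### 3.4 Proof of the Realisation Theorem

If $\mathscr K$ has empty interior, then we are in case (b) and $\mathscr K$ is a point or a segment. Lemma 5 then applies with $\eta=0$ and any $o\in\mathscr K$.

Otherwise, fix an interior point $o$ and an $\eta>0$ that satisfy (4). By Lemma 5 and the compactness of $\partial\mathscr K$, it suffices to prove the following local statement. *Every boundary point has a neighbourhood in $\partial\mathscr K$ that lies in the convex hull of the outputs of finitely many $\eta$-narrow hidden chains, all of these outputs being included in $\mathscr K$.*

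*Step 1: a polynomial patch.* We choose affine coordinates $(\chi,\zeta)\in\mathbb R^{|\mathscr Y|-2}\times\mathbb R$ centred at the boundary point, with the $\zeta$-axis pointing towards $o$. Near the origin, $\mathscr K$ is given by $\zeta\ge\gamma(\chi)$, where $\gamma$ is convex and semialgebraic and $\gamma(0)=0$.

In case (a), $\gamma$ is Nash with positive definite Hessian. Apply Lemma 6 to $\varphi:=\gamma$, and put
$$\nu:=2,\qquad I_\delta:=[-\delta,\delta]^{|\mathscr Y|-2},\qquad X(t):=t,\qquad Z:=\Lambda+2\Delta.$$

In case (b), we treat the two sides of the boundary point separately. Let the positive $\chi$-axis be the one-sided tangent on the chosen side, so that $\gamma'(0+)=0$. If $\gamma$ vanishes on some $[0,\delta]$, this side is a segment, and two one-state chains suffice. Otherwise, the Puiseux expansion gives $\gamma(t^\kappa)=t^\nu\varphi(t)$ for small $t\ge0$, with integers $\nu>\kappa\ge1$ and a Nash function $\varphi$ with $\varphi(0)>0$. After replacing $t$ by $t^2$, we may assume that $\nu$ is even. Apply Lemma 6 to $\varphi$, and put
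$$I_\delta:=[0,\delta],\qquad X(t):=t^\kappa,\qquad Z:=t^\nu\Lambda+2\Delta\,(t^2+\Delta)^{\nu/2-1}.$$
Observe that $|t^\nu(\Lambda-\varphi)|\le\Delta(t^2+\Delta)^{\nu/2-1}$ near the origin.

In both cases, $P:=(X,Z)$ is a polynomial map with $P(0)=0$. Write $e:=|u-\psi(t)|$. For small $\delta$, Lemma 6 gives
$$Z(t,u)-\gamma(X(t))\asymp e^2(|t|+e)^{\nu-2}\qquad\text{for }t\in I_\delta,\ |u|\le\delta.\tag{5}$$

*Step 2: tangent hyperplanes give wells.* For $\tau\in I_\delta$, consider the affine function
$$H_\tau(\chi,\zeta):=\zeta-\gamma(X(\tau))-\nabla\gamma(X(\tau))\cdot(\chi-X(\tau)),$$
where in case (b) the derivative at $0$ is one-sided. We claim that, for small $\delta$,
$$H_\tau\bigl(X(t),\gamma(X(t))\bigr)\asymp|t-\tau|^2(|t|+|\tau|)^{\nu-2}\qquad\text{for }t,\tau\in I_\delta.\tag{6}$$
In case (a) this is Taylor's theorem. In case (b) we have $\gamma''(\chi)\asymp\chi^{\nu/\kappa-2}$ for small $\chi>0$. By the integral form of Taylor's remainder, the left-hand side of (6) is then comparable to the same expression for the function $\chi^{\nu/\kappa}$, which is
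$$t^\nu-\tau^\nu-\tfrac\nu\kappa\tau^{\nu-\kappa}(t^\kappa-\tau^\kappa)=(t-\tau)^2G(t,\tau).$$
Here $G$ is a homogeneous polynomial of degree $\nu-2$. It is positive for distinct $t,\tau\ge0$ by strict convexity, and $G(\tau,\tau)=\frac12\nu(\nu-\kappa)\tau^{\nu-2}$. Hence $G\asymp(t+\tau)^{\nu-2}$, which proves (6).

The polynomial $H_\tau\circ P$ is the sum of the left-hand sides of (5) and (6). Let $\rho$ be the distance from $(t,u)$ to $(\tau,\psi(\tau))$. Since $\psi$ is Lipschitz, $\rho\asymp e+|t-\tau|$. It follows that
$$H_\tau(P(t,u))\asymp\rho^2(|\tau|+\rho)^{\nu-2},\tag{7}$$
with constants that do not depend on $\tau$. Indeed, the upper bound follows from $|t|\le|\tau|+\rho$. The lower bound comes from (6) when $|t-\tau|\ge e$. It comes from (5) when $e\ge|t-\tau|$, because then $|t|+e\ge\max\{|\tau|,e\}$.

*Step 3: the hidden chain.* Fix such a $\delta$. Choose a convex open neighbourhood $O$ of the origin, so small that:

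* it consists of strictly positive mass functions, and has total variation diameter at most $\eta$;
* each $(\chi,\zeta)\in O$, with $\chi\ge0$ in case (b), has $\chi\in X(I_\delta)$, and belongs to $\mathscr K$ if $\zeta\ge\gamma(\chi)$.

Choose $0<\delta'\le\delta$ such that $P$ maps the box $\Omega:=I_{\delta'}\times[-\delta',\delta']^{k_2}$ into $O$, and identify $\Omega$ affinely with a unit cube $[0,1]^k$. This changes distances by bounded factors. By (7), there is then a single $A$ such that all the $H_\tau\circ P$, $\tau\in I_\delta$, are $A$-wells. Their degrees are at most $r:=\deg P$.

Take the delay chain, and let $b_{(c,\xi)}:=\beta_c^P(\xi)$, computed coordinate by coordinate. Choose $L$ so large that the second part of Lemma 4 applies and that, by (3), all the $b_{(c,\xi)}$ lie in $O$. We obtain an $\eta$-narrow hidden chain. Its output $\mathscr K'$ lies in $O$, and for every affine function $H$,
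$$\min_{\mathscr K'}H=\underline E_\infty(g^{H\circ P}).$$
The first part of Lemma 4 therefore shows that $\mathscr K'\supseteq P(\Omega)$. In particular, $\mathscr K'$ contains the boundary points $P(t,\psi(t))=(X(t),\gamma(X(t)))$ for all small $t\in I_{\delta'}$.

It remains to show that $\mathscr K'\subseteq\mathscr K$. Let $(\chi,\zeta)\in\mathscr K'$. In case (b) we have $\chi\ge0$, because the blossom of $t^\kappa$ at non-negative arguments is an average of products of these arguments. So in both cases $\chi=X(\tau)$ for some $\tau\in I_\delta$. The second part of Lemma 4 gives $0\le H_\tau(\chi,\zeta)=\zeta-\gamma(\chi)$, whence $(\chi,\zeta)\in\mathscr K$. ∎

## 4 Obstructions to realisation

Let $\mathscr K$ be a limit marginal. For each state $x$, let $\mathscr K_n(x)$ be the credal set with upper expectation $h\mapsto\overline T^n(h\circ\pi)(x)$. This functional is a maximum of finitely many linear ones, so $\mathscr K_n(x)$ is a polytope. By (1), it converges to $\mathscr K$ in the Hausdorff distance. Invariance gives, for every $n$,
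$$\overline E_{\mathscr K}(h)=\max_{m\in\mathscr M_\infty}\sum_{x}m(x)\,\overline E_{\mathscr K_n(x)}(h).\tag{8}$$
Hence $\mathscr K$ contains every point
$$\sum_xm(x)v(x)\qquad\text{with }m\in\mathscr M_\infty\text{ and }v(x)\in\mathscr K_n(x).\tag{9}$$
Moreover, $\mathscr K$ is the convex hull of the compact set of those points (9) in which each $v(x)$ is a vertex. Every extreme point of $\mathscr K$ therefore has a representation of this last kind.

Our main obstruction concerns *edges*, that is, one-dimensional faces. Neighbourliness is known to obstruct conic representations (Fawzi, 2019; Averkov, 2019), and the exchange step below is in the spirit of indecomposability arguments for polytopes (Shephard, 1963).

**Theorem 7** (Edge Obstruction). *Let $\Gamma$ be a set of extreme points of a limit marginal $\mathscr K$, any two of which are joined by an edge of $\mathscr K$. Then $\Gamma$ is at most countable.*

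*Proof.* For each $p\in\Gamma$ and each $n$, fix a representation (9) by vertices. Say that $p$ *uses* $(n,x,v)$ if this representation has $m(x)>0$ and $v(x)=v$. There are countably many such triples. Remove from $\Gamma$ each point that is the only user of some triple, and call the remainder $\Gamma'$. Since $\Gamma\setminus\Gamma'$ is countable, it suffices to show that $\Gamma'$ is finite.

Suppose that $p,p'\in\Gamma$ use $(n,x,v)$ and $(n,x,v')$ respectively, with $v\ne v'$, so that $p\neq p'$. By (9), both $p+\varepsilon(v'-v)$ and $p'-\varepsilon(v'-v)$ belong to $\mathscr K$ for small $\varepsilon>0$. Their midpoint lies on the edge $[p,p']$, so both lie on that edge. Hence $p'-p$ is parallel to $v'-v$.

If $p'\in\Gamma'$, then some other point $p''\in\Gamma$ also uses $(n,x,v')$, and $p''-p$ is parallel to $v'-v$ as well. Then $p$, $p'$ and $p''$ are three distinct collinear extreme points, which is impossible.

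So for given $n$ and $x$, the points of $\Gamma'$ use at most one vertex. Call it $v_n(x)$, choosing it arbitrarily in $\mathscr K_n(x)$ if none is used. Then
$$\Gamma'\subseteq\operatorname{conv}\{v_n(x):x\in\mathscr X\}\qquad\text{for every }n.$$
Along a subsequence, each $v_n(x)$ converges to some $v_\infty(x)\in\mathscr K$, and $\Gamma'$ lies in the convex hull of these limits. As $\Gamma'$ consists of extreme points of $\mathscr K$, it has at most $|\mathscr X|$ elements. ∎

Example 5.3 below gives a semialgebraic credal set that is excluded by this theorem. We turn next to the role of zero lower probabilities.

**Proposition 8** (Flat pieces). *Let $|\mathscr Y|\ge3$, and let $\mathscr K$ be a limit marginal with non-empty interior. If $\underline E_\infty(I_{\{x_0\}})>0$ for some state $x_0$ of the underlying chain, then $\partial\mathscr K$ contains a non-degenerate segment.*

*Proof.* For large $n$, the polytope $\mathscr K_n(x_0)$ has non-empty interior, and so has dimension at least two. Some non-constant $h$ therefore attains its upper expectation at two distinct points of it. Choose $m$ that attains the maximum in (8), and maximisers $v(x)\in\mathscr K_n(x)$ for $x\ne x_0$. Since $m(x_0)>0$, the two choices for $v(x_0)$ in (9) give two distinct maximisers in $\mathscr K$. The segment between them lies in $\partial\mathscr K$. ∎

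If $\underline T$ is regular, meaning that $\min\underline T^nI_{\{x\}}>0$ for some $n$ and all $x$, then $\underline E_\infty(I_{\{x\}})=\underline E_\infty(\underline T^nI_{\{x\}})>0$ and the proposition applies. It also shows that marginalisation is essential in Theorem 3(a): a positive, positively curved credal set is never itself the invariant credal set of a regular, finitely generated chain.

Finally, smoothness cannot replace semialgebraicity. Let $\mathbb S$ be the Euclidean unit sphere in $\{h:\sum_yh(y)=0\}$, and identify a credal set with the restriction of its upper expectation to $\mathbb S$. The positive, positively curved credal sets then form a non-empty open subset of the Fréchet space $C^\infty(\mathbb S)$ (Schneider, 2014, Section 2.5), and hence a Baire space.

**Proposition 9** (Generic sets are not realised). *For $|\mathscr Y|\ge3$, the limit marginals form a meagre subset of the positive, positively curved credal sets.*

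*Proof.* Fix $\mathscr X$, $\pi$, a number of generators for each local model, and a halving time $N$. Up to relabelling, there are countably many such choices.

Take two regular chains $\overline T$ and $\overline T'$ of this type, whose corresponding generators are within $\ell^1$-distance $\varepsilon$. Then $|\overline Tg-\overline T'g|\le\varepsilon\operatorname{osc}g$ for all $g$. Since $\overline E'_\infty$ is $\overline T'$-invariant,
$$|\overline E'_\infty(\overline T^{n+1}g)-\overline E'_\infty(\overline T^ng)|\le\varepsilon\operatorname{osc}\overline T^ng.$$
Summing over $n\ge0$ and using (1) gives $|\overline E_\infty(g)-\overline E'_\infty(g)|\le2N\varepsilon\operatorname{osc}g$.

The limit marginals of this type thus form a Lipschitz image, in $C(\mathbb S)$, of a bounded subset of a Euclidean space. The Lipschitz map extends to the closure of that subset, so they lie in a compact set of finite Hausdorff dimension. The trace of this compact set on $C^\infty(\mathbb S)$ is closed. It has empty interior, because a non-empty open subset of $C^\infty(\mathbb S)$ contains affine cubes of every dimension. ∎

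## 5 Examples

### 5.1 A chain with three states

The chains of Theorem 3 are large, but a curved arc already appears in a very small one.

**Example 5.1** (A parabola from probability intervals). On $\mathscr X=\{a,b,c\}$, take the lower and upper Markov matrices
$$\frac14\begin{bmatrix}0&0&0\\0&2&0\\1&2&1\end{bmatrix}\quad\text{and}\quad\frac14\begin{bmatrix}4&0&4\\2&2&2\\1&2&1\end{bmatrix}.$$
This chain is regular. With $M:=\max\{h(a),h(c)\}$,
$$\overline Th=\Bigl(M,\ \frac{M+h(b)}2,\ \frac{h(a)+2h(b)+h(c)}4\Bigr).$$
Let $p_\theta:=((1-\theta)^2,2\theta(1-\theta),\theta^2)$. Direct calculation gives the folding identity
$$E_{p_\theta}(\overline Th)=\max\{E_{p_{\theta/2}}(h),E_{p_{1-\theta/2}}(h)\}\qquad\text{for }\theta\in[0,1],$$
in which the two terms differ by $(1-\theta)(h(a)-h(c))$. So if the chain starts in $a$, then $\mathscr M_{n+2}$ is the convex hull of the $p_{j/2^n}$, $0\le j\le2^n$, and has exactly $2^n+1$ extreme points. The limit is
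$$\mathscr M_\infty=\{m\in\Sigma_{\mathscr X}: m(b)^2\le4m(a)m(c)\}.$$
This is a monotone counterpart of Yarotsky's (2017) construction of the square function. ♦

### 5.2 Divergence neighbourhoods

**Example 5.2** (Chi-square and Hellinger balls). Let $|\mathscr Y|\ge3$ and let $o$ be strictly positive. For small $\varepsilon>0$, the credal sets defined by
$$\sum_y\frac{(p(y)-o(y))^2}{o(y)}\le\varepsilon\qquad\text{and by}\qquad\sum_y\bigl(\sqrt{p(y)}-\sqrt{o(y)}\bigr)^2\le\varepsilon$$
are positive and semialgebraic. They are positively curved, because the defining functions have positive definite Hessians and attain their minimum at $o$. By Theorem 3, both are limit marginals of elementary chains. For uniform $o$, the first is a Euclidean ball. ♦

De Cooman et al. (2008) point out that enumerating extreme points generally takes exponential time. Discarding redundant points cannot repair this, and approximating the limit can be expensive too.

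**Corollary 10** (Cost of extreme points). *For every $d\ge2$ there are a regular elementary chain and constants $c>0$ and $\lambda>1$ such that:*

1. *every polytope within Hausdorff distance $\varepsilon>0$ of $\mathscr M_\infty$ has at least $c\,\varepsilon^{-(d-1)/2}$ vertices;*
2. *for every initial credal set, $\mathscr M_n$ has at least $c\lambda^n$ extreme points.*

*Proof.* Realise a $d$-dimensional ball. After marginalising and rescaling, a polytope as in the first statement gives one with no more vertices, within distance $\varepsilon'=O(\varepsilon)$ of the unit ball. We may assume that $\varepsilon'\le1$. For each unit vector $u$, some vertex $v$ has $u\cdot v\ge1-\varepsilon'$ and $\|v\|_2\le1+\varepsilon'$, so that $\|u-v\|_2^2\le5\varepsilon'$. Covering the unit sphere by balls of radius $\sqrt{5\varepsilon'}$ takes at least a constant times $\varepsilon^{-(d-1)/2}$ of them, which proves the first statement. The second follows, because $\mathscr M_n$ is within $O(2^{-n/N})$ of $\mathscr M_\infty$ by (1). ∎

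Every $d$-dimensional convex body can be approximated within $\varepsilon$ using $O(\varepsilon^{-(d-1)/2})$ vertices (Bronshtein and Ivanov, 1975). In this sense, limit marginals of elementary chains can be as hard to approximate as any convex set of the same dimension.

### 5.3 Binomial mixtures

**Example 5.3** (Four coin tosses). Let $\mathscr Y=\{0,\dots,r\}$, and let $\mathscr B_r$ be the convex hull of the binomial mass functions $p_\theta$ with $r$ trials, $\theta\in[0,1]$. It is semialgebraic, by the theorems of Carathéodory and Tarski–Seidenberg. Example 5.1 realises $\mathscr B_2$.

Now let $r\ge4$. Every polynomial in $\theta$ of degree at most $r$ has the form $E_{p_\theta}(h)$. Taking $-(\theta-\theta_1)^2(\theta-\theta_2)^2$ shows that $[p_{\theta_1},p_{\theta_2}]$ is an edge of $\mathscr B_r$ whenever $\theta_1\ne\theta_2$. By Theorem 7, $\mathscr B_r$ is not a limit marginal, however many states are allowed. The same holds for its affine copy $\frac12\mathscr B_r+\frac12o$, with $o$ uniform, which is positive and semialgebraic. ♦

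## 6 Conclusions

Restricting the local models to probability intervals or belief functions does not lead to a Perron–Frobenius Theorem with simple limits. Precise and vacuous models already produce, as exact limit marginals, all positive semialgebraic credal sets that are positively curved or live on three outcomes. Finite generation does leave a trace, but it is found in the pattern of edges rather than in an absence of curvature.

We have not characterised all limit marginals. The statement that every positive semialgebraic credal set is one holds for three outcomes and fails for five or more, and we have not settled it for four. Nor do we know whether positivity can be removed from Theorem 3, or how many states a ball of given dimension requires. Proposition 9 names no explicit smooth set that cannot be realised. Kullback–Leibler balls would be a natural case to decide.
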